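\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\ctls}{\textup{CTL}\ensuremath{{}^*}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\E}{\mathtt{E}}
\newcommand{\X}{\mathtt{X}}
\newcommand{\U}{\mathtt{U}}
\newcommand{\R}{\mathtt{R}}
\newcommand{\F}{\mathtt{F}}
\newcommand{\G}{\mathtt{G}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\scan}{\mathsf{scan}}
\newcommand{\cnt}{\mathit{count}}
\DeclareMathOperator{\rank}{rank}

\title{A Local Repetition Check for $\omega$-Regular Games\\ and Branching-Time Logics}
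\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tableau for a fixpoint logic needs a rule that says when a branch has become repetitive, and whether it then succeeds or fails. For branching-time logics such rules are usually taken from determinised $\omega$-automata, from annotations of formulas, or from a bound on the size of models. Reynolds left open the design of a general repetition check for \ctls. Friedmann, Latte and Lange expected that an efficient one would lead back to B\"uchi determinisation.

We show that two equations suffice, for every $\omega$-regular game on a finite graph. Evaluate path segments in a finite monoid that recognises the winning condition. Stop a play when it closes a loop of value $y$ directly after a segment of value $x$ such that $xy=x$ and $y=zx$ for some $z$. Award it to the player who would win if the loop were repeated forever. This finite game has the same winner as the infinite one, and closing the loops turns a winning strategy for the former into one for the latter. The proof is elementary. The theorems of McNaughton and of B\"uchi and Landweber follow from it.

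For \ctls{} we obtain a sound, complete and terminating tableau in which each branch is decided on its own, without automata, annotations or a size bound. Its branches have at most doubly exponential length. A variant that detects repetitions by counting decides satisfiability in optimal, doubly exponential time by evaluating an acyclic and-or graph. The check also applies to the tableau games for guarded formulas of the modal $\mu$-calculus.
\end{abstract}

\section{Introduction}

The logic \ctls{} \cite{EH86} combines linear-time properties with quantification over paths and is a standard language for specifying reactive systems. Its satisfiability problem is complete for doubly exponential time \cite{VS85,EJ99}. Friedmann, Latte and Lange \cite{FLL13} characterise this problem by a game whose positions are sets of sets of subformulas and whose moves are simple tableau rules.

Plays of this game can be infinite. To turn the rules into an algorithm, one has to know when a play may be stopped, and a repeated position is not enough. Loops that are harmless on their own may combine into a path which postpones an eventuality forever. Loops that fail on their own may succeed when they are taken in turn.

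\paragraph{Automata-theoretic approaches.}
The classical remedy is to run a deterministic $\omega$-automaton along the play \cite{McN66,Saf88}. This underlies the procedures in \cite{ES84,EJ99} and the reduction to parity games in \cite{FLL13}. The tableaux of Jungteerapanich \cite{Jun09} and Stirling \cite{Sti14} for the $\mu$-calculus attach names to formulas, and such annotations can be derived systematically from determinisation constructions \cite{DKMV23,LW24}. For \ctls{} there is an annotated cyclic proof system with a success condition on leaves \cite{ALM23}. Kupferman and Vardi \cite{KV05} remove determinisation from the algorithm by using bounded ranks. They derive the bound from Safra's construction.

\paragraph{Other approaches.}
Reynolds gives tree-shaped tableaux for \ctls{} \cite{Rey11,Rey13}. In \cite{Rey11}, back edges are validated by a test on the tableau as a whole, termination rests on the small model property, and a general repetition check is left for future work. The authors of \cite[Sections~1 and~7]{FLL13} single out this problem and predict that an efficient solution will reintroduce B\"uchi determinisation.

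For linear time, determinisation is known to be dispensable. Following B\"uchi \cite{Buc62}, one summarises path segments in a finite monoid and appeals to Ramsey's theorem. This idea appears in size-change termination \cite{LJB01} and in calculi for the linear-time $\mu$-calculus \cite{BEM96,DHL06}. These methods search for a single path. In a game there is an opponent who decides how the loops are combined.

Games of finite duration are known for special winning conditions. For parity and mean-payoff games the first cycle decides \cite{EM79,AR17}. For Muller games one can use the scores of McNaughton \cite{McN00} and of Fearnley and Zimmermann \cite{FZ12}.

\paragraph{The repetition check.}
We extend the monoid method from single paths to games. Let $M$ be a finite monoid of summaries that recognises the winning condition. A \emph{repetition} is a segment with summary $x$ followed by a loop with summary $y$ such that
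\[
  xy=x \qquad\text{and}\qquad y\in Mx .
\]
Two consecutive loops with the same idempotent summary are an example. A repetition is won by the player who wins when the loop is repeated forever. Our main result, Theorem~\ref{thm:main}, says that an $\omega$-regular game on a finite graph can be stopped at the first repetition without changing its winner. More generally, any rule that stops all plays is correct, provided that it only awards a play to someone who has won a repetition in it.

\paragraph{Advantages of the repetition check.}
\begin{itemize}[leftmargin=1.2em]
\item[--] The check is \emph{local}. It examines a final segment of one branch. Back edges that pass it separately are sound in every combination.
\item[--] It is \emph{symmetric}. One test closes successful branches and prunes failing ones. For \ctls{} the search ends with a finite model or a finite refutation (Theorem~\ref{thm:tableau}).
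\item[--] It is stated, executed and proved correct \emph{without determinisation}. Determinisation is a consequence of the proof (Corollary~\ref{cor:classical}).
\item[--] It leads to an \emph{optimal} decision procedure for \ctls{} which needs neither a parity game solver nor a fixpoint iteration (Corollary~\ref{cor:ctls}).
\end{itemize}
The last item uses a second stopping rule, which infers the presence of a repetition by counting. For the tableau that stops at the first repetition we prove a doubly exponential bound on the depth, and hence only a triply exponential bound on the size.

\paragraph{Organisation.}
Section~\ref{sec:prelim} recalls games, monoids and the satisfiability games for \ctls. Section~\ref{sec:check} defines the check, and Section~\ref{sec:correct} proves it correct. Section~\ref{sec:decide} derives the two procedures for \ctls. Section~\ref{sec:other} treats the $\mu$-calculus and cyclic proofs. Sections~\ref{sec:compare} and~\ref{sec:further} discuss related methods and open questions.

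\section{Games and the Full Branching Time Logic}\label{sec:prelim}

\subsection{Games and Monoids}

A \emph{game} has a finite set $V$ of nodes, each owned by player~0 or player~1, an initial node, and a finite set $E$ of \emph{moves}. Each move has a source and a target, and parallel moves are allowed. A \emph{play} is a finite or infinite path from the initial node, written as a word over $E$. Every dead end and every infinite play has a designated winner. Strategies may depend on the whole history. A player \emph{wins} the game if he or she has a winning strategy. For a play $\pi$ we write $\pi(i)$ for the node reached after $i$ moves, and $\pi[i,j]$ for the segment between positions $i$ and $j$.

\begin{definition}
Let $M$ be a finite monoid. A morphism $h\colon E^*\to M$ \emph{recognises} the game if two infinite plays $u_0u_1u_2\cdots$ and $v_0v_1v_2\cdots$ have the same winner whenever $h(u_i)=h(v_i)$ for all $i$. Here all factors other than $u_0$ and $v_0$ are non-empty. We call $h(u)$ the \emph{profile} of $u$.
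\end{definition}

Every game with an $\omega$-regular winning condition is recognised by some morphism \cite{Buc62,PP04}. For \ctls{} we will give one explicitly.

An element $e$ is \emph{idempotent} if $ee=e$. We write $x\le_J y$ if $x\in MyM$, and use $<_J$ and $\equiv_J$ for the associated strict order and equivalence. The first of the following standard facts is an instance of Ramsey's theorem.

\begin{proposition}[see \cite{PP04}]\label{prop:monoid}
Let $M$ be a finite monoid.
\begin{enumerate}
\item For every sequence $x_1,x_2,\ldots$ in $M$ and every infinite $P\subseteq\mathbb N$ there are an infinite $P'\subseteq P$ and an idempotent $e$ such that $x_{i+1}\cdots x_j=e$ for all $i<j$ in $P'$.
\item Every element has an idempotent positive power.
\item If $xy\equiv_J y$ then $y\in Mxy$.
\item If $e\equiv_J f$ are idempotents then $e=uv$ and $f=vu$ for some $u,v\in M$.
\end{enumerate}
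\end{proposition}

\subsection{The Satisfiability Games for \ctls}

We summarise \cite[Section~3]{FLL13}. Formulas are built from literals with $\wedge$, $\vee$, $\X$, $\U$, $\R$, $\E$ and $\A$, and have their usual meaning over total transition systems. Fix a state formula $\vartheta$ with $n$ subformulas. Its $\U$- and $\R$-subformulas are called \emph{fixpoint formulas}. Its \emph{closure} consists of all subformulas and of $\X\psi$ for each fixpoint formula $\psi$.

A \emph{block} has the form $\A\Sigma$ or $\E\Pi$, where $\Sigma$ and $\Pi$ are subsets of the closure. It stands for $\A\bigvee\Sigma$ or $\E\bigwedge\Pi$, respectively. The nodes of the game $\game_\vartheta$ are \emph{configurations}, i.e.\ sets of blocks and literals, read conjunctively. The initial one consists of the block $\E\{\vartheta\}$. Player~0 moves by rewriting a block as follows, where a bar marks a choice of hers.
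\[
\begin{array}{l@{\;\Rightarrow\;}l@{\qquad}l@{\;\Rightarrow\;}l}
\A(\varphi\wedge\psi,\Sigma) & \A(\varphi,\Sigma),\ \A(\psi,\Sigma) &
\E(\varphi\wedge\psi,\Pi) & \E(\varphi,\psi,\Pi)\\
\A(\varphi\vee\psi,\Sigma) & \A(\varphi,\psi,\Sigma) &
\E(\varphi\vee\psi,\Pi) & \E(\varphi,\Pi)\mid\E(\psi,\Pi)\\
\A(\varphi\U\psi,\Sigma) & \A(\psi,\varphi,\Sigma),\ \A(\psi,\X(\varphi\U\psi),\Sigma) &
\E(\varphi\U\psi,\Pi) & \E(\psi,\Pi)\mid\E(\varphi,\X(\varphi\U\psi),\Pi)\\
\A(\varphi\R\psi,\Sigma) & \A(\psi,\Sigma),\ \A(\varphi,\X(\varphi\R\psi),\Sigma) &
\E(\varphi\R\psi,\Pi) & \E(\psi,\varphi,\Pi)\mid\E(\psi,\X(\varphi\R\psi),\Pi)\\
\A(\chi,\Sigma) & \chi\mid\A\Sigma &
\E(\chi,\Pi) & \chi,\ \E\Pi
\end{array}
\]
Here $\chi$ is a literal, or a formula $\E\varphi$ or $\A\varphi$, which becomes a singleton block. An empty $\E$-block is deleted, and an empty $\A$-block counts as false. When there are blocks and they contain only $\X$-formulas, a \emph{modal move} is made. It discards the literals, keeps all $\A$-blocks, keeps one $\E$-block of player~1's choice if there is any, and removes the leading $\X$ from each formula. A consistent set of literals is a dead end won by player~0. A configuration containing false or two complementary literals is a dead end won by player~1.

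A move \emph{connects} each block to its copy or to the blocks that it is rewritten into. Two blocks on the right of a rule give two connections, even if they happen to be equal as sets. Within a connection, formulas are connected to their copies or descendants in the same way. A \emph{trace} of an infinite play is an infinite sequence of consecutive block connections. A \emph{thread} is an infinite sequence of connected formulas along a trace. We let both start at any position. This makes no difference, since by the form of the rules they extend backwards to the start of the play.

\begin{proposition}[{\cite[Section~3.2]{FLL13}}]\label{prop:threads}
In every trace the path quantifier is eventually constant. Every thread eventually stays in the set $\{\psi,\X\psi\}$ for one fixpoint formula $\psi$.
\end{proposition}

Accordingly we speak of $\E$- and $\A$-traces, and of $\U$- and $\R$-threads. A trace is \emph{bad} if it is an $\E$-trace with a $\U$-thread or an $\A$-trace without an $\R$-thread. Player~1 wins exactly those infinite plays that have a bad trace.

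A strategy of player~0, presented as a tree or a graph, can be \emph{contracted} to a transition system. The states are the vertices at which a modal move is made or the play ends. They are labelled with the propositions in their configurations. The other moves are skipped, and dead ends receive a self-loop.

\begin{proposition}[{\cite[Section~4]{FLL13}}]\label{prop:fll}
The formula $\vartheta$ is satisfiable iff player~0 wins $\game_\vartheta$. The tree of any winning strategy for her contracts to a model of $\vartheta$.
\end{proposition}

A finite graph that unravels to such a tree contracts to a bisimilar system, and hence to a finite model of $\vartheta$.

\section{Finite Games by Repetition Checking}\label{sec:check}

In this section and the next, $\game$ is any game recognised by a morphism $h\colon E^*\to M$.

\subsection{The Repetition Rule}

\begin{definition}
A \emph{repetition} in a play $\pi$ is a triple of positions $a\le c<b$ such that $\pi(c)=\pi(b)$ and the profiles $x=h(\pi[a,c])$ and $y=h(\pi[c,b])$ satisfy
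\[
  \text{(R1)}\quad xy=x, \qquad\qquad \text{(R2)}\quad y\in Mx .
\]
We call $a$ its \emph{anchor}, $c$ its \emph{companion}, $b$ its \emph{end} and $y$ its \emph{loop profile}. The repetition is \emph{won} by the winner of the infinite play $\pi[0,c]\,(\pi[c,b])^\omega$.
\end{definition}

The loop profile is idempotent, because $y=zx$ gives $yy=zxy=zx=y$. Both conditions hold if $x$ and $y$ are the same idempotent. We call such a repetition a \emph{square}.

\begin{example}
Neither condition can be dropped, even if $y$ is required to be idempotent. Take a single node, owned by player~0, with two moves $\alpha$ and $\beta$. She wins a play iff both moves occur infinitely often, so she wins the game. Let the profile of a segment be the set of its moves, with union as the product. Then (R1) says $y\subseteq x$ and (R2) says $x\subseteq y$. The only repetition in $\alpha\beta\alpha\beta$ has the loop $\alpha\beta$ and is won by player~0.

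With (R2) alone, every play would be stopped after one move. With (R1) alone, it would be stopped after at most three. In both cases the loop would use only one of the two moves, and player~0 would lose.
\end{example}

\subsection{The Winning Conditions}

It is useful to leave open how repetitions are detected.

\begin{definition}
A \emph{referee} is a rule that stops some finite plays and names a player for each of them, subject to two requirements. Every infinite play has a prefix that is stopped. Player~$i$ is only named if the stopped play contains a repetition won by $i$.

The \emph{refereed game} is played like $\game$. It ends at a dead end, with the same winner as in $\game$, or else when it is first stopped, in which case the named player wins.
\end{definition}

The \emph{eager referee} stops a play as soon as a repetition ends and names its winner. If several end at once, it picks any of them. Lemma~\ref{lem:exists} will confirm that it stops every infinite play.

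\begin{definition}
A \emph{folded tree} is a finite non-empty prefix-closed set of finite plays in which every leaf is either a dead end or comes with a chosen repetition that ends there. It is a \emph{certificate} for player~$i$ if
\begin{itemize}[leftmargin=1.2em]
\item[--] every inner vertex at which $i$ is to move has one child, and every other inner vertex has a child for each available move, and
\item[--] all its dead ends and all its chosen repetitions are won by $i$.
\end{itemize}
\end{definition}

A \emph{walk} in a folded tree starts at the root and proceeds from a vertex to one of its children. On reaching a leaf with a repetition it \emph{jumps} to the companion, which does not count as a move. Leaf and companion lie at the same node of the game, so every walk spells a play. A certificate for $i$ therefore defines a finite-memory strategy for $i$ in $\game$: keep the current vertex of the walk in memory and follow the tree. We call this the \emph{folded strategy}.

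\begin{theorem}\label{thm:main}
Let $\game$ be a game on a finite graph, recognised by a morphism into a finite monoid. For every referee and each player~$i$ the following are equivalent.
\begin{enumerate}
\item Player~$i$ wins $\game$.
\item Player~$i$ has a certificate.
\item Player~$i$ wins the refereed game.
\item Player~$i$ has a strategy in $\game$ under which no play contains a repetition or a dead end won by the opponent.
\end{enumerate}
Moreover, the folded strategy of every certificate is winning in $\game$.
\end{theorem}

We prove this in the next section.

\section{Correctness Proofs}\label{sec:correct}

Soundness means that certificates yield winning strategies. Since it holds for both players, completeness will follow by backward induction in a finite tree. We do not assume that $\game$ is determined.

\subsection{Soundness}

Fix a folded tree. We identify positions on a branch with vertices and write $s\le t$ if $s$ is a prefix of $t$. In that case $[s,t]$ denotes the profile of the segment from $s$ to $t$. The anchor and the companion chosen for a leaf $b$ are $a_b$ and $c_b$. The first lemma describes the effect of one jump.

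\begin{lemma}\label{lem:jump}
Let $b$ be a leaf with a repetition, and let $s\le c_b$.
\begin{enumerate}
\item If $s\le a_b$ then $[s,b]=[s,c_b]$.
\item In every case $[s,b]\in M\,[s,c_b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=[a_b,c_b]$ and $y=[c_b,b]$. If $s\le a_b$ then (R1) gives $[s,b]=[s,a_b]\,xy=[s,a_b]\,x=[s,c_b]$. Otherwise $a_b\le s$ and $x=[a_b,s]\,[s,c_b]$. Then (R2) gives $[s,b]\in My\subseteq Mx\subseteq M\,[s,c_b]$.
\end{proof}

The second lemma shows that, however the loops are combined, a single one determines the winner.

\begin{lemma}\label{lem:fold}
Consider an infinite walk. Among the leaves that it visits infinitely often, let $b$ be one whose anchor has the least depth. Then the play spelled by the walk is won by the winner of the repetition at $b$.
\end{lemma}

\begin{proof}
Write $a=a_b$ and $c=c_b$. Let $u$ be the segment from the root to $c$ and $v$ the segment from $c$ to $b$. Put $x=[a,c]$ and $y=h(v)$.

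Choose a jump from $b$ after which the walk only meets leaves that it visits infinitely often. Cut the walk at this jump and at all later jumps from $b$. This splits the play into $w_0w_1w_2\cdots$, where each $w_j$ with $j\ge1$ is spelled by a part of the walk that leads from $c$ to $b$. By Lemma~\ref{lem:jump}(i) with $s$ the root, jumps do not change the profile from the root to the current vertex. Hence
\begin{equation}\label{eq:prefix}
  h(w_0\cdots w_j)=h(u)\qquad\text{for all }j\ge0 .
\end{equation}
We prove two claims about each $w_j$ with $j\ge1$.

\emph{Claim 1: $x\,h(w_j)=x$.} We show by induction along this part of the walk that the current vertex $t$ satisfies $a\le t$ and $xg=[a,t]$, where $g$ is the profile of the moves made so far in $w_j$. This holds at the start, where $t=c$, and it is preserved by a step to a child. Suppose that the walk jumps from a leaf $d\ge a$. Both $a$ and $a_d$ are prefixes of $d$, so $a\le a_d\le c_d$ by the choice of $b$. Lemma~\ref{lem:jump}(i) gives $[a,d]=[a,c_d]$, as required. At the end we have $x\,h(w_j)=[a,b]=xy=x$.

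\emph{Claim 2: $h(w_j)\in Mx$.} Consider the last moment in this part of the walk at which it is in $c$. From then until it reaches $b$, it stays in the subtree of $c$, because that subtree can only be entered through $c$. We show that the profile of the moves made since that moment lies in $M\,[c,t]$, where $t$ is the current vertex. This holds at the start and is preserved by a step to a child. For a jump from a leaf $d$ we have $c\le c_d$, so $M\,[c,d]\subseteq M\,[c,c_d]$ by Lemma~\ref{lem:jump}(ii). Thus a suffix of $w_j$ has its profile in $M\,[c,b]=My\subseteq Mx$. The claim follows.

So all $h(w_j)$ with $j\ge1$ belong to the set $Z=\{g\in Mx \mid xg=x\}$, and so does $y$. For $g=zx$ and $g'$ in $Z$ we have
\begin{equation}\label{eq:leftzero}
  gg'=zxg'=zx=g .
\end{equation}
Choose $g$ such that $h(w_j)=g$ for infinitely many $j\ge1$, and cut the play only in front of these $w_j$. By \eqref{eq:prefix} and \eqref{eq:leftzero}, the resulting factors have the profiles $h(u),g,g,\ldots$

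Let $w$ be one of the $w_j$ with $j\ge 1$ and profile $g$. Both $w$ and $v$ are loops at the node of $c$, so
\[
  u\,(wv)\,(wv)\cdots \;=\; (uw)\,(vw)\,(vw)\cdots
\]
is a play. By \eqref{eq:leftzero}, the factors on the left have the profiles $h(u),g,g,\ldots$, so this play has the same winner as the play of the walk. By Claim~1 and \eqref{eq:leftzero}, the factors on the right have the profiles $h(u),y,y,\ldots$, so it also has the same winner as $uv^\omega$.
\end{proof}

\begin{theorem}\label{thm:sound}
The folded strategy of a certificate for player~$i$ is winning for $i$ in $\game$.
\end{theorem}

\begin{proof}
A maximal play that conforms to it is spelled by a walk. If the walk is finite, it stops at a dead end won by $i$. If it is infinite, it visits some leaf infinitely often, and Lemma~\ref{lem:fold} applies.
\end{proof}

\subsection{Completeness}

\begin{lemma}\label{lem:exists}
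Let $\pi$ be an infinite play that visits the node $v$ infinitely often. Then $\pi$ contains a square that ends at $v$ and is won by the winner of $\pi$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:monoid}(i) there are positions $i_0<i_1<\cdots$ at $v$ such that all segments $\pi[i_k,i_{k+1}]$ have the same idempotent profile. Then $(i_0,i_1,i_2)$ is a square. Since $h$ recognises the game, $\pi$ and $\pi[0,i_1]\,(\pi[i_1,i_2])^\omega$ have the same winner.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:sound} gives (ii)$\Rightarrow$(i) and the final statement. By K\H{o}nig's lemma the tree of the refereed game is finite.

(iii)$\Rightarrow$(ii). Take the tree of a winning strategy for $i$ in the refereed game. Each branch contains a repetition won by $i$ or ends at a dead end won by $i$. Cut each branch at the first end of a repetition won by $i$, if there is one. The result is a certificate.

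(i)$\Rightarrow$(iii). By backward induction, one of the players wins the refereed game. If this were the opponent of $i$, then he would win $\game$ by the two implications just shown. But the two players cannot both win $\game$.

(iv)$\Rightarrow$(iii). Under such a strategy the referee can only name $i$, and every dead end that is reached is won by $i$.

(i)$\Rightarrow$(iv). Call a finite play \emph{unsafe} if from there the opponent can force, within a bounded number of moves, a play that contains a repetition or a dead end won by him. If the empty play were unsafe, cutting as above would give him a certificate, contrary to (i). Consider a safe play that is not at a dead end. If the opponent is to move, all its extensions by one move are safe. If $i$ is to move, one of them is safe, since there are only finitely many. So $i$ can keep the play safe forever.
\end{proof}

The argument contains proofs of two classical theorems.

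\begin{corollary}[\cite{BL69,McN66}]\label{cor:classical}
In every $\omega$-regular game on a finite graph, one player has a finite-memory winning strategy. Every $\omega$-regular language is accepted by a deterministic parity automaton.
\end{corollary}

\begin{proof}
The winner of the game with the eager referee has a certificate, which proves the first statement. For the second, take the game with one node whose moves are the letters and in which player~0 wins the words of the language. The eager referee turns the tree of all plays into a folded tree. Its walks are the runs of a deterministic automaton on the inner vertices. Give a transition that jumps from a leaf $b$ the priority $2|a_b|+i$, where $i$ wins the repetition at $b$. Give all other transitions a priority larger than these. By Lemma~\ref{lem:fold}, a word is in the language iff the least priority seen infinitely often is even.
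\end{proof}

\section{A Decision Procedure for \ctls}\label{sec:decide}

\subsection{Profiles for Trace Conditions}

We define profiles in a form that also covers other logics. Let $Q$ be a finite set and $K$ a finite monoid, and let each move $m$ of a game carry a set $h(m)\subseteq Q\times K\times Q$. A \emph{trace} of a play $m_1m_2\cdots$ is a sequence of triples $(q_{j-1},k_j,q_j)\in h(m_j)$, one for each $j$ from some point on. The \emph{label} of a finite piece of a trace is the product of its $k_j$.

\begin{definition}
Such a game is a \emph{trace game} if its traces are divided into good and bad ones, and there is a set $\Bad\subseteq K$, such that the following hold.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item Player~1 wins an infinite play iff it has a bad trace.
\item If a suffix of a trace splits into non-empty pieces that all have the label $k$, then the trace is bad iff $k\in\Bad$.
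\item For all $k,k'\in K$ we have $kk'\in\Bad$ iff $k'k\in\Bad$.
\end{enumerate}
Its \emph{width} is $N=|Q|\cdot|K|$.
\end{definition}

Let $M$ be the monoid of all subsets of $Q\times K\times Q$ with the product
\[
  xy=\{(q,kk',q'')\mid (q,k,q')\in x \text{ and } (q',k',q'')\in y \text{ for some } q'\}
\]
and the unit $\{(q,1,q)\mid q\in Q\}$. Then $h$ extends to a morphism. The profile $h(u)$ lists the start, the label and the end of every finite trace along $u$. We call a profile \emph{bad} if it contains a triple $(q,k,q)$ with $k\in\Bad$. Part (i) of the next lemma is the usual size-change argument \cite{LJB01}.

\begin{lemma}\label{lem:trace}
In a trace game the following hold.
\begin{enumerate}
\item Suppose that a suffix of an infinite play splits into non-empty segments with the same idempotent profile $e$. Then player~1 wins the play iff $e$ is bad.
\item The morphism $h$ recognises the game. Player~1 wins a repetition iff its loop profile is bad.
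\item If $e\equiv_J f$ are idempotents and $e$ is bad, then so is $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(q,k,q)\in e$ with $k\in\Bad$. Each segment carries a finite trace from $q$ to $q$ with label $k$, and their concatenation is bad by (T2). Conversely, a bad trace passes through some $q$ at infinitely many segment boundaries. By Proposition~\ref{prop:monoid}(i) for $K$, a suffix of it splits at such boundaries into pieces with a common label $k$. Then $k\in\Bad$ by (T2). Each piece spans a whole number of segments and $e$ is idempotent, so $(q,k,q)\in e$.

(ii) Given two factorisations with the same profiles, apply Proposition~\ref{prop:monoid}(i) to this sequence of profiles. Both plays then satisfy the assumption of (i) with the same $e$. The second statement follows from (i), since loop profiles are idempotent.

(iii) Write $e=uv$ and $f=vu$. A triple witnessing that $e$ is bad has the form $(q,kk',q)$ with $(q,k,q')\in u$ and $(q',k',q)\in v$. Then $(q',k'k,q')\in f$, and (T3) applies.
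\end{proof}

Condition (R2) can be tested without searching through $M$. Let $z$ be the set of all triples $\tau$ with $\{\tau\}x\subseteq y$. The product distributes over unions, so $y\in Mx$ iff $zx=y$. Hence the repetitions on a branch and their winners can be found in time polynomial in $N$ and the length of the branch.

\subsection{The Tableau}

We now view $\game_\vartheta$ as a trace game. Let $Q$ be the set of blocks. Let $K$ consist of all pairs $(\rho,f)$, where $f\in\{0,1\}$ and $\rho$ is a binary relation contained in $\bigcup_\psi\{\psi,\X\psi\}^2$, with $\psi$ ranging over the fixpoint formulas. Relations are multiplied by composition, and flags by taking the maximum.

For each connection from a block $B$ to a block $B'$ in a move $m$, the set $h(m)$ contains the triple $(B,(\rho,f),B')$. Here $\rho$ consists of those pairs of connected formulas that lie in a common set $\{\psi,\X\psi\}$, and $f=1$ iff $B$ is an $\A$-block. Say that $\psi$ \emph{persists} in $\rho$ if $\rho$ has a cycle within $\{\psi,\X\psi\}$. Put $(\rho,f)$ into $\Bad$ iff
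\[
  \text{$f=0$ and some $\U$-formula persists in $\rho$,}\quad\text{or}\quad\text{$f=1$ and no $\R$-formula persists in $\rho$.}
\]

\begin{lemma}\label{lem:ctls}
With these definitions $\game_\vartheta$ is a trace game of width $2^{O(n)}$. It has $2^{2^{O(n)}}$ nodes and moves.
\end{lemma}

\begin{proof}
(T1) is the winning condition. For (T2), suppose that a suffix of a trace splits into pieces with label $(\rho,f)$. By Proposition~\ref{prop:threads} it is an $\A$-trace iff $f=1$. The sets $\{\psi,\X\psi\}$ are pairwise disjoint. So $\rho$ relates two members of $\{\psi,\X\psi\}$ iff, in each piece, they are joined by a finite thread that stays in this set. A cycle of $\rho$ in $\{\psi,\X\psi\}$ therefore yields an infinite thread inside this set. Conversely, a thread that eventually stays in $\{\psi,\X\psi\}$ gives an infinite $\rho$-path there, and hence a cycle. With Proposition~\ref{prop:threads} this proves (T2).

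For (T3), observe that $\rho\rho'$ has a cycle in $\{\psi,\X\psi\}$ iff $\rho'\rho$ has one, and that flags commute. Finally, the closure has at most $2n$ elements, so $|Q|\le2\cdot4^n$ and $|K|\le2\cdot16^n$. There are at most $2^{|Q|+2n}$ configurations, each with $2^{O(n)}$ moves.
\end{proof}

The \emph{tableau} for $\vartheta$ is the and-or tree built from the initial configuration by the rules of $\game_\vartheta$, with one addition.
\begin{quote}
A branch ends as soon as it completes a repetition. It fails if the loop profile is bad, and succeeds otherwise.
\end{quote}
If several repetitions are completed at once, any of them may be used. A dead end succeeds iff player~0 wins it. An inner vertex of player~0 succeeds iff some child does, and one of player~1 iff all children do.

\begin{theorem}\label{thm:tableau}
The tableau for a \ctls{} formula $\vartheta$ is finite, and its root succeeds iff $\vartheta$ is satisfiable. If the root succeeds, the tableau contains a certificate for player~0, and every such certificate contracts to a finite model of $\vartheta$ once its leaves are identified with their companions. Otherwise the tableau contains a certificate for player~1.
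\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:trace} and~\ref{lem:ctls}, the tableau is the tree of $\game_\vartheta$ with the eager referee. It is finite by Lemma~\ref{lem:exists} and K\H{o}nig's lemma, and a winning strategy in it is a certificate. Now apply Theorem~\ref{thm:main} and Proposition~\ref{prop:fll}.
\end{proof}

\begin{example}
Consider $\A\F\G p$ with the derived rules $\A(\F\varphi,\Sigma)\Rightarrow\A(\varphi,\X\F\varphi,\Sigma)$ and $\A(\G\varphi,\Sigma)\Rightarrow\A(\varphi,\Sigma),\A(\X\G\varphi,\Sigma)$ from \cite{FLL13}. Let $B=\A(\F\G p)$ and $C=\A(\G p,\F\G p)$. A \emph{round} lasts up to and including the next modal move. We abbreviate a label by the set of formulas that persist in it.

Suppose that player~0 starts in $\{B,C\}$, unfolds both blocks and drops the literal $p$. This round returns to $\{B,C\}$ and has the profile
\[
 y=\big\{(B,\{\F\G p\},B),\ (B,\{\F\G p\},C),\ (C,\{\F\G p\},B),\ (C,\{\F\G p,\G p\},C)\big\}.
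\]
The profile $yy=y\cup\{(C,\{\F\G p\},C)\}$ is idempotent and bad. So four such rounds form a square won by player~1. If she asserts $p$ instead, she reaches $\{C\}$. Each further round of this kind has the idempotent profile $\{(C,\{\F\G p,\G p\},C)\}$. The $\R$-formula $\G p$ persists, so two such rounds form a square won by player~0.
\end{example}

\subsection{Detecting Repetitions by Counting}

The eager referee reads the whole branch, which prevents the sharing of subtrees. By Theorem~\ref{thm:main}, however, a referee need not locate a repetition. It only has to know that one has occurred and who has won it. We now construct a referee with little memory for an arbitrary trace game of width $N$.

Let $\rank(x)$ be the largest $r$ for which there are idempotents $e_1>_J\cdots>_Je_r\ge_J x$ in $M$. Ranks are at least $1$, and $x\le_J y$ implies $\rank(x)\ge\rank(y)$. Let $L$ be the largest rank. We use a result of Jecker, who calls this number the regular $\mathcal D$-length.

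\begin{proposition}[{\cite[Theorem~2 and Appendix~B]{Jec21}}]\label{prop:jecker}
In a submonoid of the monoid of binary relations on $N$ points, every chain of idempotents $e_1>_J\cdots>_Je_r$ satisfies $r\le(N^2+N+2)/2$.
\end{proposition}

Map a profile $x$ to the relation $\{((q,k),(q',kk'))\mid (q,k',q')\in x,\ k\in K\}$ on $Q\times K$. This is a monoid morphism, and taking $k=1$ shows that it is injective. Hence $|M|\le2^{N^2}$ and $L\le N^2+1$.

\begin{lemma}\label{lem:smooth}
Let $p$ have rank $r$, let $x_1,\ldots,x_t$ have rank at least $r$, and suppose that $p\in px_1\cdots x_tM$. Then there is an idempotent $e$ with $x_i\cdots x_j\equiv_J e$ for all $1\le i\le j\le t$.
\end{lemma}

\begin{proof}
Write $p=px_1\cdots x_tz$, and let $e$ be an idempotent positive power of $x_1\cdots x_tz$. Then $p=pe$, so $\rank(e)\le r$. Let $x=x_i\cdots x_j$. We have $e\le_Jx\le_Jx_i$, so there are idempotents $e_1>_J\cdots>_Je_r\ge_Jx\ge_Je$. If $e_r>_Je$ held, then $e$ would have rank greater than $r$. Hence $x\equiv_Je$.
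\end{proof}

If $x\equiv_Je$ for an idempotent $e$, we say that $x$ \emph{favours} player~1 if $e$ is bad, and player~0 otherwise. This is well defined by Lemma~\ref{lem:trace}(iii). The \emph{scanner} reads a play from left to right by executing $\scan(L+1)$, which is defined as follows.
\begin{tabbing}
\qquad\=$\scan(r+1)$:\quad\=\qquad\=\kill
\>$\scan(1)$:\>read the next move $m$ and \textbf{return} $h(m)$\\[1ex]
\>$\scan(r+1)$:\>$p:=\scan(r)$;\quad $\cnt:=0$\\
\>\>\textbf{while} $\rank(p)=r$ \textbf{do}\\
\>\>\>$x:=\scan(r)$\\
\>\>\>\textbf{if} $pxM=pM$ \textbf{then} $\cnt:=\cnt+1$ \textbf{else} $\cnt:=0$\\
\>\>\>$p:=px$\\
\>\>\>\textbf{if} $\cnt>|V|\cdot|M|$ \textbf{then} (\textbf{signal} the player favoured by $x$; $\cnt:=0$)\\
\>\>\textbf{return} $p$
\end{tabbing}
By induction on $r$, a call of $\scan(r)$ that returns has read a non-empty segment and returns its profile, which has rank at least $r$. In particular $\scan(L+1)$ never returns. Call an iteration of the loop \emph{stable} if it increments $\cnt$. Lemma~\ref{lem:smooth} applies to the values of $x$ in any run of consecutive stable iterations of one call. So the player to be signalled is defined.

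\begin{lemma}\label{lem:signal}
\begin{enumerate}
\item If the scanner signals player~$i$, then the play read so far contains a repetition won by $i$.
\item On every infinite play, the scanner at some point signals the winner of that play.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The signal follows $t=|V|\cdot|M|+1$ consecutive stable iterations of one call. They have read adjacent segments with profiles $x_1,\ldots,x_t$. By the pigeonhole principle there are $j<l$ such that the $j$-th and the $l$-th segment end at the same node and $x_1\cdots x_j=x_1\cdots x_l$. Put $x=x_1\cdots x_j$ and $y=x_{j+1}\cdots x_l$. Then $xy=x$. Lemma~\ref{lem:smooth} gives $xy\equiv_Jy$, so $y\in Mxy=Mx$ by Proposition~\ref{prop:monoid}(iii). We have found a repetition. Its loop profile satisfies $y\equiv_Jx_t$, so by Lemma~\ref{lem:trace} it is won by the player whom $x_t$ favours.

(ii) Let $r$ be least such that some call of $\scan(r+1)$ does not return. The loop of this call runs forever. The set $pM$ can only shrink, so from some point on all iterations are stable. Let $x_1,x_2,\ldots$ be the values of $x$ from then on. By Lemma~\ref{lem:smooth}, all products $x_j\cdots x_l$ are $\equiv_J$-equivalent and favour the same player~$i$. This call therefore signals $i$. By Proposition~\ref{prop:monoid}(i), a suffix of the play splits into segments whose common profile is an idempotent product of this form. By Lemma~\ref{lem:trace}(i), player~$i$ wins the play.
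\end{proof}

Stopping at the first signal thus defines a referee, the \emph{counting referee}.

\subsection{Complexity and Model Theory}

\begin{theorem}\label{thm:complexity}
For a trace game of width $N$ there is a number $S\le|V|^{O(N^2)}\cdot2^{O(N^4)}$ with the following properties.
\begin{enumerate}
\item Every play with $S$ moves contains a repetition.
\item The winner is found by evaluating an acyclic and-or graph with at most $S$ inner vertices. Building and evaluating it takes time polynomial in $S$ and $|E|$.
\item The winner has a winning strategy presented by a graph with at most $S$ vertices.
\end{enumerate}
\end{theorem}

\begin{proof}
While the scanner waits for a move, each of the calls $\scan(2),\ldots,\scan(L+1)$ either awaits its first value or holds a pair $(p,\cnt)$ with $\cnt\le|V||M|$. A \emph{situation} consists of these data and the current node. The number of situations is at most
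\[
  S:=|V|\cdot\big(1+|M|\,(|V||M|+1)\big)^L ,
\]
which satisfies the stated bound. A situation and a move determine the next situation and the signals given on the way.

Consider the situations that are reachable without a signal, together with the moves between them that give no signal. This graph is acyclic, since a cycle would yield an infinite play without signals, contrary to Lemma~\ref{lem:signal}(ii). So every play with $S$ moves produces a signal, and Lemma~\ref{lem:signal}(i) gives~(i).

Treat dead ends and signalling moves as leaves. The graph then represents the game with the counting referee, which has the right winner by Theorem~\ref{thm:main}. Products, ranks, the sets $pM$ and the favoured players can be tabulated in time polynomial in $|M|\le S$. This proves~(ii).

For (iii), let $i$ be the winner and take a strategy as in Theorem~\ref{thm:main}(iv). By Lemma~\ref{lem:signal}(i), the opponent is never signalled under it. Keep the situations that occur under this strategy. Where $i$ is to move, keep one of the moves that the strategy makes in that situation. Elsewhere keep all moves. In the resulting graph no move signals the opponent and no dead end is won by him. By Lemma~\ref{lem:signal}(ii) it presents a winning strategy for $i$.
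\end{proof}

\begin{corollary}\label{cor:ctls}
Let $\vartheta$ be a \ctls{} formula with $n$ subformulas. The branches of its tableau have length at most $2^{2^{O(n)}}$. The counting referee decides satisfiability of $\vartheta$ in time $2^{2^{O(n)}}$. If $\vartheta$ is satisfiable, it has a model with at most $2^{2^{O(n)}}$ states.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:ctls} gives $S\le2^{2^{O(n)}}$. Apply Theorem~\ref{thm:complexity} and Proposition~\ref{prop:fll}.
\end{proof}

The bounds on time and model size are those known from the automata-theoretic procedures \cite{EJ99,FLL13}. Doubly exponential time is necessary \cite{VS85}.

\section{On Other Fixpoint Logics}\label{sec:other}

Suppose that the steps of a trace carry priorities from $\{0,\ldots,d\}$, and that player~1 wins a play iff on some trace the largest recurring priority is odd. This is a trace game, with $K=(\{0,\ldots,d\},\max)$ and $\Bad$ the set of odd numbers.

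The tableau games of Niwi\'nski and Walukiewicz \cite{NW96} for guarded formulas of the modal $\mu$-calculus have this form. They have polynomial width and exponentially many nodes. Theorem~\ref{thm:main} therefore gives a terminating tableau for such formulas whose nodes are plain sets of formulas. Theorem~\ref{thm:complexity} gives a decision procedure in exponential time.

The same reasoning replaces the global trace condition of cyclic proofs by a condition on single leaves. Consider a calculus with finitely many sequents and rule instances, each with finitely many premises. Let each pair of a rule instance and a premise carry a set of trace steps with priorities. A possibly infinite derivation is a \emph{proof} if its leaves are axioms and each infinite branch has a trace whose largest recurring priority is odd. Call a finite derivation \emph{locally valid} if each leaf is an axiom or ends a repetition whose loop profile contains a triple $(q,k,q)$ with $k$ odd.

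\begin{corollary}
In such a calculus, every locally valid derivation unfolds along its back edges to a proof. Every proof has a locally valid initial part.
\end{corollary}

\begin{proof}
Take the sequents as nodes and the pairs of a rule instance and a premise as moves. Ownership of nodes plays no role. The first statement follows from Lemmas~\ref{lem:fold} and~\ref{lem:trace}. For the second, cut each branch at the first end of a repetition of the required kind. By Lemmas~\ref{lem:exists} and~\ref{lem:trace} every infinite branch is cut, so the result is finite by K\H{o}nig's lemma.
\end{proof}

\section{Comparison with Existing Methods}\label{sec:compare}

\subsection{Decision Procedures}

Table~\ref{tab:compare} compares the ways in which procedures for \ctls{} deal with infinite branches. The eager referee leaves the rules and configurations of \cite{FLL13} unchanged. It can stop a branch long before any worst-case bound is reached, and it makes a global test of the back edges unnecessary. Annotated cyclic systems \cite{Jun09,Sti14,ALM23} also have local success conditions. The difference is that profiles are computed from the plain branch, and that the same test serves both players.

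\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Method & Determinises & Uses a numerical bound & Final test\\
\midrule
Reynolds \cite{Rey11} & no & yes & global loop test\\
Kupferman and Vardi \cite{KV05} & in the proof & yes & B\"uchi tree automaton\\
Friedmann, Latte and Lange \cite{FLL13} & yes & no & parity game\\
eager referee & no & no & and-or tree\\
counting referee & no & yes & acyclic and-or graph\\
\bottomrule
\end{tabular}
\caption{Treatment of infinite branches in decision procedures for \ctls.}
\label{tab:compare}
\end{table}

The closest precursor among tableaux is that of Bradfield, Esparza and Mader \cite{BEM96} for the linear-time $\mu$-calculus, which compares summaries of the segments between repeated sequents. Reynolds' pruning rule for LTL \cite{Rey16} likewise compares consecutive loops. Both concern the existence of a single path. Lemma~\ref{lem:fold} is what allows such a comparison in the presence of an opponent.

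\subsection{Finite Games and Monoids}

For first-cycle games \cite{EM79,AR17}, a strategy is extended to infinite plays by erasing cycles as they close. Our folded strategies use the same idea. Awarding a play to whoever would win if it continued in the same manner goes back to McNaughton \cite{McN00}. Fearnley and Zimmermann \cite{FZ12} show that a Muller game can be stopped after three consecutive segments with the same set of nodes, and that two do not suffice. Their segments need not be loops. Theorem~\ref{thm:main} shows that two suffice when the second is a loop, and it does so for every finite monoid.

Determinisation by algebraic means is known from Le Sa\"ec, Pin and Weil \cite{LPW91} and from Colcombet \cite{Col11}. The scanner borrows from this line of work. Its levels follow factorisation forests \cite{Sim90,Col11} and Jecker's bound \cite{Jec21}, and its counters play the role of those in \cite{BJW02}. So we do not claim that optimal complexity is reached without any deterministic finite-state device. To that extent, and in view of Corollary~\ref{cor:classical}, the link with determinisation foreseen in \cite{FLL13} is real. The repetition check itself needs no such device. We are not aware of an earlier criterion of this kind for all $\omega$-regular games.

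\section{Further Work}\label{sec:further}

The procedures have not been implemented, and the exponent in Theorem~\ref{thm:complexity} is worse than the one obtained from Safra's construction. Two questions seem decisive for practice. The first is whether (R1) and (R2) can be relaxed to inclusions between profiles, so that subsumption can be exploited. The second is whether the tableau with the eager referee admits a form of caching that makes it worst-case optimal.

Theorem~\ref{thm:main} applies to every logic that has a finite satisfiability game with an $\omega$-regular winning condition. For logics with past operators or strategic modalities, the remaining task is to find small profiles.

\end{document}
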